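# Multiply robust identification of treatment effects from the environment score

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from several environments can identify a treatment effect when the causal graph is unknown. The doubly robust guarantee of De Bartolomeis et al. requires that the treatment or the outcome be invariant with observed parents, and it assumes that no incorrect adjustment set looks invariant. We give a different route through the *environment score*, the conditional distribution of a unit's environment given its covariates, treatment and outcome. We assume that the environments act through a latent state that is an unknown function of the unit's data, as when the structural equations are invertible in their noise. The state has dimension $k$, plus a discrete part with at most $L$ values. For almost every choice of $2L(k+1)$ environments from a rich analytic family of shifts, one estimand equals the average treatment effect under any of three invariances: of the treatment, if all confounders shift; of the outcome, if there are no mediators; or of an unspecified *cause* of a shifting treatment. The covariates may be an unknown nonlinear mixture of good and bad controls. The first and third cases also allow mediators and selection on potential outcomes. We show that order $k$ environments are necessary. All results are at the population level.

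## 1 Introduction

An observational estimate of a treatment effect depends on what is adjusted for. Omitting a confounder creates bias. So does including a *bad control*, such as a consequence of the treatment. A single dataset rarely tells the two apart.

Several datasets can. The RAMEN method of De Bartolomeis et al. [5] searches for a subset of covariates given which the mean of the treatment or the outcome is the same in all environments. Either invariance suffices, but three restrictions remain. First, the guarantee assumes that every invariant subset acts like the true parents. Second, some subset must be valid, although a clinical note or laboratory panel may mix pre- and post-treatment information in every coordinate. Third, the treatment or the outcome must be invariant, and its parents must be observed.

We remove these restrictions for models in which the shifted noise can be recovered from the data. Our tool is the **environment score**
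$$\Lambda=\big(\mathbb P(E=e\mid X,T,Y)\big)_{e=1}^m,$$
the output of an ideal classifier that predicts the environment $E$ from everything recorded about a unit.

Adjusting for a function of the outcome is usually a mistake, so we first explain why it can work. Let $Y=F_T(Z)$, where $F_0,F_1$ are injective and $Z$ is a hidden confounder with density $p_e$. If the treatment rule given $Z$ is invariant, Bayes' formula gives $\Lambda_e\propto p_e(Z)$. A unit therefore has the same score whether or not it is treated. With enough environments, the score determines $Z$.

Now let the treatment rule $\pi_e(z,u)$ shift, and let it also depend on a recoverable variable $U$ whose law is invariant. A unit then has two possible scores, proportional to
$$\big(p_e(z)\,\pi_e(z,u)\big)_e\qquad\text{and}\qquad\big(p_e(z)\,(1-\pi_e(z,u))\big)_e .$$
The sum of these vectors does not depend on $u$. Hence the segments joining the two scores cross at a common point for all units with the same $z$. We prove that generically there are no other crossings. The geometry of the scores thus shows which treated and untreated units are comparable.

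Our contributions are as follows.

- Under recoverability and rich analytic shifts, one estimand identifies the average treatment effect (ATE) from almost every choice of $2L(k+1)$ environments, under any of three invariance conditions (Theorem 1). One of them allows both the treatment and the outcome mechanisms to shift. For invertible equations with $k_0$ noise variables shifted in location, $4k_0+8$ environments suffice (Corollary 1).
- Suppose instead that all noise, except possibly the treatment's, is exponentially tilted and that the likelihood ratios are smooth. Then, generically, overlap of the score implies identification, with no invariance or recoverability assumption (Theorem 2).
- In the setting of Theorem 1, at least $k+1$ environments are necessary. No number suffices if recoverability or the invariance condition is dropped (Theorem 3).

## 2 Related work

Invariant causal prediction [13] and its nonparametric successors [7] select covariates with a stable regression. Shi et al. [15] use invariance of the outcome to remove bad controls, and [5] adds invariance of the treatment. Our setting does not contain that of [5], which needs only invariant conditional means and permits shifted noise that cannot be recovered. In exchange, we need no valid subset and no observed parents. We also derive the required heterogeneity of the observed environments from a property of the family of shifts.

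The cancellation of an invertible mixing map from likelihood ratios is a basic idea of nonlinear ICA [8], and we borrow it. Minimal sufficiency of the posterior is classical [2]. Causal representation learning recovers latent graphs under smoothness and conditions on derivatives of the mechanisms [12], while invariance alone does not identify the latent variables [3]. Montagna and Locatello [10] identify counterfactuals from only two auxiliary environments. They require unmixed variables, no hidden confounding, and a diffeomorphism from noise to data, which excludes a binary treatment.

Hidden confounding can be handled when the environment is known to be an instrument and ranks are preserved [4], or when it is a shadow variable satisfying completeness [6]. Nasr-Esfahany et al. [11] study bijective mechanisms in a known diagram. Their instrument result is for scalar outcomes, and their multivariate result uses an observed backdoor variable. We do not need to know which role the environment plays.

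Closest in spirit is the work of Schur et al. [14], who adjust for contrasts between environment-specific regressions. One of their settings also has a recoverable confounding state. They assume a linear invariant effect, and that the contrasts determine the confounding bias. We allow arbitrary effects and prove that the score determines the state. To our knowledge, the use of linear dependencies among scores to locate an invariant mechanism is new. Our genericity lemma is a version of the dimension counts in [1, 16].

## 3 Problem setting

We observe the law $\mathbb P^e$ of a *record* $R=(X,T,Y)$ in each environment $e\in[m]$. The covariates $X$ lie in a standard Borel space, $T\in\{0,1\}$, and $Y=Y(T)$ for integrable potential outcomes $Y(0),Y(1)$. Under the pooled law $\mathbb P$, the label $E$ is uniform on $[m]$. The following is our leading case.

**Example 1 (Invertible equations).** Let $\xi\in\mathbb R^{k_0}$, $N$ and $\epsilon_T$ be independent, and set
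$$H=h(\xi,N),\qquad T=\mathbb 1\{\epsilon_T\le H\},\qquad (X,Y)=F_T(\xi,N).$$
The maps $h,F_0,F_1$ are unknown and Borel, and $F_0,F_1$ are injective. The last coordinate of $F_t(\xi,N)$ is $Y(t)$.

The noise $N$ lies in a standard Borel space and has the same law in all environments. The variables $\xi$ and $\epsilon_T$ have unknown, positive, real-analytic densities. Each environment shifts the location of $\xi$. The location of $\epsilon_T$ is either fixed ($T$ is *invariant*) or varies too ($T$ is *shifted*).

This covers additive-noise models with such noise and a threshold treatment, on any acyclic graph and with any injective mixing of the covariates. The index $H$ may depend on the outcome's own noise. In that case, adjusting for a function of $X$ will generally fail.

Our general model also allows shifted discrete variables, such as a binary outcome. A *space of dimension at most $k$* is a countable disjoint union of open subsets of Euclidean spaces of dimension at most $k$.

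**Assumption 1 (Three stages).** There is a latent *state* $(Z,U,V)$, with $V\in[\ell]$ and $\ell\le L$, such that
$$\mathbb P^e(dz,du,v,dr)=\underbrace{p(z;\gamma_e)\,\mu(dz)}_{\text{shifted}}\;\underbrace{Q(du\mid z)}_{\text{invariant}}\;\underbrace{\kappa(v\mid z,u;\gamma_e)}_{\text{shifted}}\;K(dr\mid z,u,v).\tag{1}$$
The $\sigma$-finite measure $\mu$ and the kernels $Q,K$ do not depend on $e$. The parameters $\gamma_e$ lie in a connected open set $\Gamma\subseteq\mathbb R^q$. Moreover:

- $(Z,U)$ lies in a Borel subset $\mathcal S$ of a space $\mathcal Z\times\mathcal U$ of dimension at most $k$.
- $p$ and $\kappa$ are positive, smooth in $(z,u,\gamma)$, and real-analytic in $\gamma$.
- If $\ell=1$, then $\mathcal U$ is a single point. If $\ell\ge2$, then $Q(\cdot\mid Z)$ is almost surely not a point mass.

Exogenous noise has no parents, so $Z$ may include the noise of the outcome and of bad controls. Any further invariant randomness is part of $K$.

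**Assumption 2 (Recoverability).** The state is $\mathbb P$-almost surely a measurable function of $R$.

The analyst knows only the bound $L$. The graph, the factors in (1), the parameters $\gamma_e$ and the recovery map are all unknown.

### 3.1 Treatment effect identification

Our target is $\theta^e=\mathbb E_e[Y(1)-Y(0)]$ for every $e$. A variable $A$ has *overlap* if $0<\mathbb P(T=1\mid A)<1$ almost surely. The laws in (1) are mutually absolutely continuous, so overlap then holds in every environment.

We call $A$ *valid* if it has overlap and $\mathbb E_e[Y(t)\mid A,T]=\mathbb E_e[Y(t)\mid A]$ for all $t$ and $e$. For a valid $A$, the ATE equals
$$\theta^e(A):=\mathbb E_e\big[\mathbb E_e[Y\mid A,T=1]-\mathbb E_e[Y\mid A,T=0]\big].$$

**Assumption 3 (Some invariance).** One of the following holds.

- **(a) Treatment.** $Z$ is valid, and either $\ell=1$ or $T$ is a function of $(Z,U)$.
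- **(b) A cause of the treatment.** $(Z,U)$ is valid, and $T$ is a function of $V$.
- **(c) Outcome.** $T$ is a function of $Z$, and $X$ has overlap. Some function $W$ of $X$ is valid and satisfies $\mathbb E_e[Y\mid Z]=\mathbb E_e[Y\mid W,T]$ for all $e$.

In (a), the treatment is drawn by an invariant kernel. In (b), it is drawn after the invariant variable $U$. In both cases the valid variable is latent and may determine the potential outcomes, so this is not unconfoundedness given $X$. Case (c) describes an invariant outcome without mediators.

## 4 Methodology

We first construct an estimand from the observed laws. We then show when it equals the ATE, and what remains true without recoverability.

### 4.1 Finding a valid adjustment variable

Call a Borel subset $\mathcal C$ of the probability simplex a *carrier* if $\mathbb P(\Lambda\in\mathcal C)=1$. A **crossing** in $\mathcal C$ is a pair of disjoint sets $A,B\subset\mathcal C$ such that:

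- $A\cup B$ has at most $2L$ points and is minimally linearly dependent;
- the convex hulls of $A$ and $B$ intersect.

By minimality, the hulls meet in exactly one point, the Radon point of $A\cup B$. If $\Lambda\in A$ for a crossing $(A,B)$, set
$$S_1=\text{the point where the hulls meet},\qquad S_2=A.$$
If $\Lambda$ belongs to no crossing, set $S_1=S_2=\Lambda$.

The score is defined only up to null sets, so we use sufficiently small carriers. Precisely, $(S_1,S_2)$ is *well defined* if there is a carrier $\mathcal C_0$ such that every carrier $\mathcal C\subseteq\mathcal C_0$ gives the same unambiguous result almost surely. Two choices of $\mathcal C_0$ agree, because their intersection is a carrier. Thus $(S_1,S_2)$ depends only on the observed laws.

Let $\widetilde Y^e=\mathbb E_e[Y\mid S_1]$. Our estimand is
$$\theta^e_{\rm score}=\begin{cases}\theta^e(S_2)&\text{if }S_2\text{ has overlap},\\[2pt] \theta^e(S_1)&\text{if only }S_1\text{ has overlap},\\[2pt] \mathbb E_e\big[\mathbb E_e[\widetilde Y^e\mid X,T=1]-\mathbb E_e[\widetilde Y^e\mid X,T=0]\big]&\text{otherwise.}\end{cases}\tag{2}$$
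It uses one classifier, linear algebra on the classifier's outputs, and regressions. No subsets of covariates are enumerated.

### 4.2 Multiply robust identification guarantees

For a state $s=(z,u,v)\in\mathcal S\times[\ell]$, write $f_s(\gamma)=p(z;\gamma)\,\kappa(v\mid z,u;\gamma)$. Probabilities sum to one, so
$$\sum_v f_{z,u,v}=p(z;\cdot)=\sum_v f_{z,u',v}.\tag{3}$$
We ask that these identities generate all linear relations.

**Assumption 4 (Rich shifts).** Suppose $\sum_s c_sf_s=0$ on $\Gamma$, with finitely many nonzero coefficients. Then $c_{z,u,v}$ does not depend on $v$, and $\sum_u c_{z,u,1}=0$ for every $z$.

This condition concerns the family of possible shifts rather than the environments that were observed. It holds for the location shifts of Example 1 in each case of Corollary 1, whatever the structural equations.

**Theorem 1 (Multiply robust identification).** Let Assumptions 1, 2 and 4 hold, and let $m\ge 2L(k+1)$. For Lebesgue-almost every $(\gamma_1,\dots,\gamma_m)\in\Gamma^m$, the pair $(S_1,S_2)$ is well defined and, up to null sets,
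$$\sigma(S_1)=\sigma(Z),\qquad\sigma(S_2)=\sigma(Z,U),\qquad\sigma(\Lambda)=\sigma(Z,U,V).$$
If Assumption 3 also holds, then $\theta^e_{\rm score}=\theta^e$ for every $e\in[m]$.

The scores therefore recover the state together with the order in which its three parts were generated. The analyst need not know which case of Assumption 3 holds.

**Corollary 1.** In Example 1, take $L=2$ and $m\ge4k_0+8$. For almost all location shifts, $\theta^e_{\rm score}=\theta^e$ for every $e$ in each of the following cases.

- **(a)** $T$ is invariant, and $T$ is independent of each $Y(t)$ given $\xi$. This independence holds, for instance, if $H$ is a function of $\xi$.
- **(b)** $T$ is shifted, and the law of $H$ given $\xi$ is almost surely not a point mass.
- **(c)** $T$ is shifted, $H$ is a function of $\xi$, and $X$ has overlap. In addition, $Y(t)=g_t(W,N)$ for some $W$ that is both a function of $\xi$ and a function of $X$.

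Case (a) says that all confounding noise shifts. Case (b) says that some invariant noise influences the treatment. That noise may affect the outcome directly, and it may be the outcome's own noise. If it is another variable's noise, then neither $T$ nor $Y$ needs to be invariant. Both cases allow mediators and selection on potential outcomes.

For (c), consider an additive-noise model with positive noise densities. The conditions on $X$ and $Y(t)$ hold when $Y$ is invariant and there are no mediators: take $W$ to be the shifted noise of the pre-treatment covariates.

### 4.3 Beyond recoverability

When all noise outside the treatment shifts, one observable condition can replace Assumptions 2 and 3.

Consider any structural causal model with independent noise $\epsilon\in\mathbb R^p$ and $\epsilon_T\in\mathbb R$ under a base law $\mathbb P_0$. Write it as
$$T=f_T(\epsilon,\epsilon_T),\qquad (X,Y)=F_T(\epsilon).$$
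The Borel maps $F_t$ need not be injective, and $p$ is arbitrary. Let $\xi$ be either $\epsilon$ or $(\epsilon,\epsilon_T)$; the analyst does not know which. Suppose that
$$d\mathbb P^e/d\mathbb P_0\propto\exp(\gamma_e^\top\xi),$$
with $\gamma_e$ in a connected open set $\Gamma$. Gaussian mean shifts have this form.

**Theorem 2 (Overlap implies identification).** In this model, let $R$ lie in a space of dimension at most $D$. Assume that some version $\nu_r$ of the $\mathbb P_0$-law of $\xi$ given $R=r$ makes
$$G(r,\gamma)=\int e^{\gamma^\top\xi}\,\nu_r(d\xi)$$
finite and smooth in $(r,\gamma)$. Let $m\ge2D+2$. For almost every $(\gamma_1,\dots,\gamma_m)$, if $\Lambda$ has overlap, then $Y(0)$ and $Y(1)$ are almost surely functions of $\Lambda$, and $\theta^e=\theta^e(\Lambda)$ for all $e$.

Overlap of the score is restrictive, as the conclusion shows. Unlike unconfoundedness, it is a property of the observed laws. The number of environments required does not depend on the number of hidden variables.

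An estimated score can leak the treatment through its errors. Schur et al. [14] address the same issue by adding noise to their adjustment variable. For an invariant treatment, we use coarsening, which also tolerates approximate recoverability.

**Proposition 1 (Stability).** Let $Z$ be any valid latent variable, and let $|Y(t)|\le1$. Put $\bar\lambda(z)=\mathbb P(E=\cdot\mid Z=z)$. Assume that $\mathbb P^e(T=1\mid Z)=\pi(Z)\in[\eta,1-\eta]$ for all $e$, and that
$$|\pi(z)-\pi(z')|\le M\|\bar\lambda(z)-\bar\lambda(z')\|_\infty .$$
Let $\widehat\Lambda$ be any $\mathbb R^m$-valued function of $R$, and let $\delta=\mathbb E_e\|\widehat\Lambda-\bar\lambda(Z)\|_1$. Let $\widehat B$ be the cell containing $\widehat\Lambda$ in a cubic grid of mesh $b$ with a uniformly random offset. Set undefined cell means to zero. Then, on average over the offset,
$$|\theta^e(\widehat B)-\theta^e|\le\frac{4Mb+12\,\delta/b}{\eta}.$$

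The best mesh gives a bias of order $\sqrt{M\delta}/\eta$.

## 5 Lower bounds

Theorem 1 excludes a null set of environments, so an isolated counterexample would not show that its conditions are needed. Consider instead a family of models with a finite-dimensional parameter that includes $\gamma_1,\dots,\gamma_m$. Call it *essentially non-identified* if, outside any Lebesgue-null set, it has two parameter values with the same observed laws and different ATEs.

**Theorem 3.** An essentially non-identified family exists in each of the following settings.

1. Assumptions 1–4 hold with $\ell=1$, but $m\le k$.
2. $m$ is arbitrary and Assumptions 1, 2 and 4 hold, but the treatment and all the noise shift.
3. $m$ is arbitrary, Assumptions 1, 2 and 4 hold, and the outcome is invariant with a single observed parent, but that parent is a mediator.
4. $m$ is arbitrary and Assumptions 1, 3(a) and 4 hold, but the state is not recoverable.

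For $L=1$, the number of environments needed thus lies between $k+1$ and $2k+2$.

## 6 Discussion and future work

In recoverable models with rich shifts, an invariant mechanism appears as a linear dependence among environment scores. This gives identification without selecting covariates. It also extends double robustness, since an invariant cause of the treatment can stand in for the treatment and the outcome.

Several limitations remain. Theorem 1 needs recoverability, and it needs invariance of distributions rather than means. The bound $L$ can grow exponentially with the number of shifted discrete variables in the last stage. The almost-everywhere guarantee gives no numerical margin, and Proposition 1 covers only direct adjustment for the score. Finite-sample recovery of crossings and the exact number of environments are open.

## Appendix A: Proofs

We use the Lusin–Souslin theorem [9, §15.A]: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse on that image.

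### A.1 A genericity lemma

**Lemma 1.** Let $\mathcal A$ be a space of dimension at most $n$, and let $\Gamma\subseteq\mathbb R^q$ be open and connected. Let $f:\mathcal A\times\Gamma\to\mathbb R$ be smooth, and analytic in its second argument. If $m>n$, then almost every $(\gamma_1,\dots,\gamma_m)$ satisfies, simultaneously for all $a\in\mathcal A$,
$$f(a,\gamma_1)=\dots=f(a,\gamma_m)=0\quad\Longrightarrow\quad f(a,\cdot)\equiv0 .$$

*Proof.* Suppose the implication fails at $a$. Since $f(a,\cdot)$ is analytic and not identically zero, it vanishes to finite order at each $\gamma_e$. Hence there are a multi-index $\alpha_e$ and a coordinate $j_e$ such that $g_e=\partial_\gamma^{\alpha_e}f$ satisfies
$$g_e(a,\gamma_e)=0,\qquad \partial_{j_e}g_e(a,\gamma_e)\ne0\qquad(e\in[m]),\tag{4}$$
where $\partial_j$ differentiates in the $j$th coordinate of $\gamma$.

Fix the $\alpha_e$, the $j_e$ and an open piece of $\mathcal A$. On the set of $(a,\gamma_1,\dots,\gamma_m)$ satisfying (4), the Jacobian of the $m$ equations with respect to $(\gamma_{1,j_1},\dots,\gamma_{m,j_m})$ is diagonal and invertible. This set is therefore a smooth manifold of dimension at most $n+mq-m<mq$. Its projection to $\Gamma^m$ is null. There are only countably many choices to take a union over. ∎

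### A.2 Proof of Theorem 1

**Step 1: the score is a function of the state.** Put
$$\mathbf f_s=(f_s(\gamma_e))_{e\in[m]},\qquad \lambda(s)=\mathbf f_s/\|\mathbf f_s\|_1 .$$
By (1), the joint law of the state and the record in environment $e$ has density $f_s(\gamma_e)$ with respect to a measure that does not depend on $e$. Bayes' formula gives $\mathbb P(E=\cdot\mid Z,U,V,R)=\lambda(Z,U,V)$. By Assumption 2, the left side equals $\Lambda$ almost surely.

**Step 2: there are no accidental relations.** For each $j\le2L$, apply Lemma 1 to
$$f_{s_1}+c_2f_{s_2}+\dots+c_jf_{s_j},$$
indexed by $s_i\in\mathcal Z\times\mathcal U\times[\ell]$ and $c_i\in\mathbb R$. The index has dimension at most $jk+j-1<m$.

Thus, for almost all environments, every linear relation among at most $2L$ vectors $\mathbf f_s$ is also a relation among the functions $f_s$. Fix such environments. From now on, all states lie in $\mathcal S\times[\ell]$.

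Call $\{(z,u,v):v\in[\ell]\}$ the *branch* of $(z,u)$. Assumption 4 gives:

> $(\ast)$ In any relation among at most $2L$ vectors $\mathbf f_s$, the coefficients are constant on each branch, and for each $z$ these constants sum to zero over $u$.

In particular, the support of a nonzero such relation contains two whole branches with the same $z$.

**Step 3: injectivity.** Suppose $\lambda(s)=\lambda(s')$ with $s\ne s'$. This gives a relation whose support has two elements. If $\ell\ge2$, then $(\ast)$ requires at least four. If $\ell=1$, each $z$ has only one branch, so $(\ast)$ allows no nonzero relation. Hence $\lambda$ is injective, and $\sigma(\Lambda)=\sigma(Z,U,V)$.

Next put $\mathbf p_z=(p(z;\gamma_e))_e$ and $\bar\lambda(z)=\mathbf p_z/\|\mathbf p_z\|_1$. Suppose $\bar\lambda(z)=\bar\lambda(z')$ with $z\ne z'$. By (3), there is then a nonzero relation supported on one branch of $z$ and one branch of $z'$. This contradicts $(\ast)$, so $\bar\lambda$ is injective.

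**Step 4: the crossings.** The set $\mathcal C_0=\lambda(\mathcal S\times[\ell])$ is Borel and is a carrier. If $\ell=1$, it contains no dependent set of size at most $2L$. Then $S_1=S_2=\Lambda$ for every carrier inside $\mathcal C_0$, and the first claim of the theorem follows.

Let $\ell\ge2$, and write $A_{z,u}=\{\lambda(z,u,v):v\in[\ell]\}$. By $(\ast)$, every dependent subset of $\mathcal C_0$ with at most $2L$ points contains some $A_{z,u}\cup A_{z,u'}$ with $u\ne u'$. Such a union is dependent by (3). By $(\ast)$, the relation (3) is its only one up to scale, and it involves every point. These unions are therefore exactly the minimally dependent sets of size at most $2L$.

The relation has positive coefficients on one branch and negative coefficients on the other. So the only partition of the union with intersecting convex hulls is the partition into branches. All entries of the $\mathbf f_s$ are positive, and (3) gives
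$$\bar\lambda(z)=\sum_v\frac{\|\mathbf f_{z,u,v}\|_1}{\|\mathbf p_z\|_1}\,\lambda(z,u,v),$$
with weights summing to one. The same holds for $u'$, so the hulls meet at $\bar\lambda(z)$.

Consequently, any crossing in $\mathcal C_0$ that contains $\Lambda$ gives
$$S_1=\bar\lambda(Z),\qquad S_2=A_{Z,U}.\tag{5}$$

**Step 5: crossings survive the removal of null sets.** Still with $\ell\ge2$, let $\mathcal C\subseteq\mathcal C_0$ be a carrier. Define
$$\mathcal G=\{(z,u)\in\mathcal S:A_{z,u}\subseteq\mathcal C\}.$$
Since $\kappa>0$, we have $(Z,U)\in\mathcal G$ almost surely. For almost every $z$, the section $\mathcal G_z$ therefore has $Q(\cdot\mid z)$-probability one. It contains at least two points, because $Q(\cdot\mid z)$ is not a point mass.

Hence $\Lambda$ almost surely belongs to a crossing in $\mathcal C$, and (5) holds. List finite sets in lexicographic order. By Step 3, the maps $z\mapsto\bar\lambda(z)$ and $(z,u)\mapsto A_{z,u}$ are then Borel and injective. This gives $\sigma(S_1)=\sigma(Z)$ and $\sigma(S_2)=\sigma(Z,U)$.

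**Step 6: the treatment effect.** We consider the cases of Assumption 3.

*Case (a).* If $\ell=1$, then $S_2$ is equivalent to the valid variable $Z$, and (2) returns $\theta^e(Z)=\theta^e$. If $\ell\ge2$, then $S_2$ determines $T$ and has no overlap, while $S_1$ has overlap. Again (2) returns $\theta^e(Z)=\theta^e$.

*Case (b).* Here $S_2$ is equivalent to the valid variable $(Z,U)$. So (2) returns $\theta^e(Z,U)=\theta^e$.

*Case (c).* Both $S_1$ and $S_2$ determine $T$, so the third line of (2) applies. Write $\mu^e_t(W)=\mathbb E_e[Y\mid W,T=t]$. Then
$$\widetilde Y^e=\mathbb E_e[Y\mid Z]=\mu^e_T(W).$$
Since $W$ is a function of $X$ and $X$ has overlap, $\mathbb E_e[\widetilde Y^e\mid X,T=t]=\mu_t^e(W)$ for almost every $X$. So (2) returns $\theta^e(W)=\theta^e$. ∎

### A.3 Proof of Corollary 1

Let $\varphi$ be the unshifted density of $\xi$. Let $\psi$ and $\Psi$ be the unshifted density and distribution function of $\epsilon_T$. Write $\gamma_\xi$ and $\gamma_T$ for the locations.

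Distinct translates of a probability density are linearly independent. Indeed, suppose $\sum_ic_i\varphi(z_i-\gamma)=0$ for all $\gamma$, and take Fourier transforms. The transform of $\varphi$ does not vanish near the origin. Hence $\sum_ic_ie^{\mathrm i\omega^\top z_i}=0$ for all small $\omega$, which forces every $c_i=0$. The same applies to $\psi$.

Since $F_0,F_1$ are injective, $(\xi,N)=F_T^{-1}(X,Y)$ is a Borel function of $R$. Each state below is a function of $(\xi,N,T)$, so Assumption 2 holds. In each case $k\le k_0+1$, so $m\ge4k_0+8$ meets the bound in Theorem 1.

*Case (a).* Take $Z=\xi$ and $\ell=1$. The law of $R$ given $Z$ is invariant. Assumption 4 is the linear independence of the translates of $\varphi$. Overlap holds because $0<\Psi<1$. Hence $Z$ is valid, and Assumption 3(a) holds.

*Case (b).* Take $Z=\xi$, $U=H$ and $V=T$, labelling the two values of $V$ by $0,1$. Then $\kappa(1\mid z,u;\gamma)=\Psi(u-\gamma_T)$.

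The law of $U$ given $Z$ is invariant and nondegenerate. Given $(Z,U)$, the treatment is independent of $N$, and the law of $N$ is invariant. Hence $K$ is invariant and $(Z,U)$ is valid.

To check Assumption 4, consider a relation with coefficients $c_{z,u,t}$. Linear independence of the translates of $\varphi$ gives, for each $z$ and all $\gamma_T$,
$$\sum_u\Big[c_{z,u,0}+(c_{z,u,1}-c_{z,u,0})\,\Psi(u-\gamma_T)\Big]=0.\tag{6}$$
Differentiate in $\gamma_T$. Linear independence of the translates of $\psi$ gives $c_{z,u,1}=c_{z,u,0}$. Then (6) gives $\sum_uc_{z,u,0}=0$.

*Case (c).* Take $Z=(\xi,H,T)$ and $\ell=1$, with
$$p(z,u,t;\gamma)=\varphi(z-\gamma_\xi)\,\Psi(u-\gamma_T)^t\,\big(1-\Psi(u-\gamma_T)\big)^{1-t}.$$
Write $H=h(\xi)$. Let $\mathcal S$ be the graph $\{u=h(z)\}$, and let $\mu$ be the image on this graph of Lebesgue measure in $z$ times counting measure in $t$. The law of $R$ given $Z$ is invariant, because $N$ is independent of $Z$.

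On $\mathcal S$ there is one $u$ for each $z$. The argument following (6) then shows that all coefficients of a relation vanish, which is Assumption 4.

Finally, $N$ is independent of $(\xi,T)$, so
$$\mathbb E_e[Y(t)\mid\xi,T]=\int g_t(W,n)\,\mathbb P_N(dn).$$
The right side depends only on $W$, and $W$ inherits overlap from $X$. Therefore $W$ is valid and $\mathbb E_e[Y\mid Z]=\mathbb E_e[Y\mid W,T]$. This is Assumption 3(c). ∎

### A.4 Proof of Theorem 2

The law of $R$ in environment $e$ has density $G(r,\gamma_e)/\mathbb E_0[e^{\gamma_e^\top\xi}]$ with respect to its law under $\mathbb P_0$. Use these densities to define $\Lambda(r)$ for every $r$. If $\Lambda(r)=\Lambda(r')$, then there is $c>0$ with $G(r,\gamma_e)=c\,G(r',\gamma_e)$ for all $e$.

A Laplace transform that is finite on an open set is analytic there. Apply Lemma 1 with index $(r,r',c)$, which has dimension at most $2D+1<m$. For almost all environments, equal scores then imply $G(r,\cdot)=c\,G(r',\cdot)$ on $\Gamma$. Uniqueness of Laplace transforms gives $\nu_r=c\,\nu_{r'}$. Both are probability measures, so
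$$\Lambda(r)=\Lambda(r')\quad\Longrightarrow\quad\nu_r=\nu_{r'}.\tag{7}$$

Let $\mathcal R_t$ be the Borel set of records $r=(x,t,y)$ for which $\nu_r$ is concentrated on $\{F_t(\epsilon)=(x,y)\}$. If $\xi$ includes $\epsilon_T$, require also that $\nu_r$ be concentrated on $\{f_T(\epsilon,\epsilon_T)=t\}$. Almost every record lies in $\mathcal R_0\cup\mathcal R_1$.

By (7), $\Lambda$ is injective on each $\mathcal R_t$. Hence $\mathcal C_t=\Lambda(\mathcal R_t)$ is Borel, and $y=g_t(\Lambda(r))$ on $\mathcal R_t$ for a Borel function $g_t$.

We have $\mathbb P(T=t,\ \Lambda\notin\mathcal C_t)=0$. Overlap therefore gives $\Lambda\in\mathcal C_0\cap\mathcal C_1$ almost surely. So for almost every $r$ and each $t$, there is $r_t\in\mathcal R_t$ with the same score. By (7), $\nu_r=\nu_{r_0}=\nu_{r_1}$.

If $\xi$ includes $\epsilon_T$, this is impossible, because $\nu_{r_0}$ and $\nu_{r_1}$ are mutually singular. Thus overlap cannot occur in that case.

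Otherwise, $Y(t)=g_t(\Lambda(r))$ holds almost surely under $\nu_{r_t}=\nu_r$. Integrating over $r$ gives $Y(t)=g_t(\Lambda)$ almost surely under $\mathbb P_0$, and hence under every $\mathbb P^e$. It follows that $\Lambda$ is valid. ∎

### A.5 Proof of Proposition 1

Let $B$ be the cell containing $\bar\lambda(Z)$. A randomly offset grid separates two points with probability at most their $\ell_1$ distance divided by $b$. So $\mathbb P^e(B\ne\widehat B)$ has average at most $\delta/b$.

Fix the offset. For each cell $c$, choose $\pi_c\in[\eta,1-\eta]$ within $Mb$ of $\pi(z)$ for all $z$ with $\bar\lambda(z)\in c$. Put
$$\mu_c=\mathbb E_e[Y\mid\widehat B=c,T=1],\qquad \chi_c=\mu_c+\frac{T(Y-\mu_c)}{\pi_c}.$$
The treated term of $\theta^e(\widehat B)$ is $\mathbb E_e[\mu_{\widehat B}]=\mathbb E_e[\chi_{\widehat B}]$. Since $|\chi_c|\le3/\eta$,
$$\big|\mathbb E_e[\chi_{\widehat B}]-\mathbb E_e[\chi_B]\big|\le\frac6\eta\,\mathbb P^e(B\ne\widehat B).$$
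Since $B$ is a function of the valid variable $Z$,
$$\big|\mathbb E_e[\chi_B]-\mathbb E_e[Y(1)]\big|=\left|\mathbb E_e\Big[\Big(\frac{\pi(Z)}{\pi_B}-1\Big)\big(Y(1)-\mu_B\big)\Big]\right|\le\frac{2Mb}{\eta}.$$
The untreated term satisfies the same bounds. Add them and average over the offset. ∎

### A.6 Proof of Theorem 3

Let $\phi$ be the standard normal density on $\mathbb R^k$. For $\alpha\in\mathbb R$ and $a,\tau,\gamma_e\in\mathbb R^k$, let $(Z,T)$ have density proportional to
$$\phi(z-\gamma_e)\exp\{t(\alpha+a^\top z)\},$$
and set $(X,Y)=Z+T\tau$. The ATE is $\tau_k$.

The treatment rule is logistic in $\alpha+a^\top z$ and is invariant. The variable $Z$ is valid and recoverable. Its density is $e^{\gamma^\top z}$ times a positive function of $z$ and a positive function of $\gamma$, so Assumption 4 holds. Thus Assumptions 1–4 hold with $\ell=1$.

Completing the square gives
$$Z\mid T=t\ \sim\ \mathcal N(\gamma_e+ta,I),\qquad \operatorname{logit}\mathbb P^e(T=1)=\beta+a^\top\gamma_e,$$
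where $\beta=\alpha+\|a\|^2/2$. Put $c=a+\tau$. The change of parameters $(\alpha,a,\tau)\mapsto(\beta,a,c)$ preserves Lebesgue measure. The observed laws depend only on
$$c,\qquad(\gamma_e)_{e},\qquad(\beta+a^\top\gamma_e)_{e},\tag{8}$$
whereas the ATE is $c_k-a_k$.

In each setting we give a map $\Phi$, defined almost everywhere on the parameter space, that preserves the observed laws and $c$ while increasing $a_k$ by one. It translates some coordinates by amounts that depend only on the others, so it preserves Lebesgue measure. For any null set $\mathcal N$, the set $\mathcal N\cup\Phi^{-1}(\mathcal N)$ is then null. A parameter outside this set and its image under $\Phi$ form the required pair.

*Setting 1.* If $m\le k$, the vectors $(1,\gamma_{e,1},\dots,\gamma_{e,k-1})$, $e\in[m]$, are linearly independent for almost all environments. The system $\Delta\beta+\Delta a^\top\gamma_e=0$, $e\in[m]$, therefore has a solution with $\Delta a_k=1$. Let $\Phi$ add the solution of least norm to $(\beta,a)$. This preserves (8).

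*Setting 2.* Give each environment its own intercept $\alpha_e$, and hence its own $\beta_e$. Take $(Z,T)$ as the first stage, with $\ell=1$. The functions $e^{\gamma^\top z+\alpha t}$ of $(\gamma,\alpha)$ are linearly independent, so Assumptions 1, 2 and 4 hold. Let $\Phi$ increase $a_k$ by one and decrease each $\beta_e$ by $\gamma_{e,k}$.

*Setting 3.* Use Setting 2 with $k=1$, but set $X=Z+T\tau$ and $Y=X+N$, where $N$ is independent standard normal noise. The outcome is invariant, and its only parent is the mediator $X$. The ATE is $\tau$, and the same $\Phi$ applies.

*Setting 4.* Return to a common intercept, take $k=2$, and remove $X$ from the record. The observed laws now depend only on $c_2$, $(\gamma_{e,2})_e$ and $(\beta+a^\top\gamma_e)_e$. For $a_1\ne0$, let $\Phi$ increase $a_2$ by one and decrease each $\gamma_{e,1}$ by $\gamma_{e,2}/a_1$. ∎
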